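# A Sharp Analysis of Finite Weight Averaging: $k$ Checkpoints Make Non-Convex SGD $k$ Times Faster

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging a few recent checkpoints of stochastic gradient descent (SGD), as in LAtest Weight Averaging (LAWA), speeds up the training of neural networks, whereas averaging over a long window hurts. Existing convex bounds for such Finite Weight Averaging (FWA) gain only a logarithm and favor long windows. We determine the worst-case gradient norm of FWA on non-convex losses with Lipschitz gradient and Hessian. Our upper and lower bounds match up to constants, with no logarithms, for every constant step size up to the inverse smoothness, every horizon $T$ and every weighting of bounded kurtosis.

For light-tailed noise, the best average of $k$ checkpoints needs $\Theta(\epsilon^{-4}/k+\epsilon^{-7/2})$ steps to reach gradient norm $\epsilon$, and equal spacing attains this. The speedup is thus linear in $k$ until it meets a limit that no first-order algorithm can beat. LAWA reaches that limit if and only if it uses at least order $T^{1/7}$ checkpoints and its window has length of order $T^{4/7}$. Windows much longer than $T^{5/8}$ are worse than no averaging.

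**Keywords:** finite weight averaging, non-convex optimization, linear speedup, lower bounds.

## 1. Introduction

Weight averaging improves a trained model without changing the training run. Its classical form averages all iterates (Polyak and Juditsky, 1992). In deep learning one averages a small number of spaced checkpoints from a recent window (Kaddour, 2022; Sanyal et al., 2023). The gain is substantial, and it deteriorates when the window is too long.

Wang et al. (2024) placed these schemes in one framework, FWA, and asked how the number $k$ of checkpoints, their interval $d$ and their weights $\rho$ affect performance. For convex losses they improved the bound $\log(T)/\sqrt T$ to $\log(T/k)/\sqrt T$. For $\beta$-smooth non-convex losses they studied stability, and argued that averaging acts as if $\beta$ were replaced by $\beta/k$.

Three questions remain. Can a few checkpoints give a large speedup? Why should the window be finite? Which weighting is best? We answer them for non-convex losses by computing the worst-case error of FWA. In particular, we prove an optimization counterpart of the $\beta/k$ principle: the SGD complexity $\Delta\beta\sigma^2/\epsilon^4$ becomes $\Delta(\beta/k)\sigma^2/\epsilon^4$.

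**Table 1.** Steps needed for gradient norm $\epsilon$, with Lipschitz Hessian and light-tailed noise.

| Algorithm | Output | Steps |
|---|---|---|
| Constant-step SGD (Ghadimi and Lan, 2013; Drori and Shamir, 2020) | one iterate | $\Theta(\epsilon^{-4})$ |
| SGD with a stopping rule (Fang et al., 2019) | mean of $\tilde\Theta(\epsilon^{-2})$ iterates | $\tilde O(\epsilon^{-7/2})$ |
| Normalized momentum (Cutkosky and Mehta, 2020) | one iterate | $O(\epsilon^{-7/2})$ |
| **Constant-step SGD** (Corollary 7) | **mean of $k$ checkpoints** | $\Theta(\epsilon^{-4}/k+\epsilon^{-7/2})$ |
| Any first-order algorithm (Proposition 8) | any point | $\Omega(\epsilon^{-7/2})$ |

**Table 2.** Worst-case gradient norm of the mean of $k$ consecutive iterates in the same setting, with the best constant step size (Corollary 6).

| Window | $k\le T^{1/2}$ | $T^{1/2}\le k\le T^{4/7}$ | $T^{4/7}\le k\le T/2$ |
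|---|---|---|---|
| Error | $\Theta(T^{-1/4})$ | $\Theta(k^{-1/2})$ | $\Theta((k/T)^{2/3})$ |

The main difficulty is circular. Averaging is safe only if the iterates in the window are close together. The descent lemma cannot show that they are close enough, because it charges for all the noise that averaging is supposed to remove. The averaged sequence obeys a better descent inequality, but only while the iterates are close together.

We break the circle with an auxiliary moving average whose window shrinks wherever the trajectory moves quickly. The window is chosen by a fixed-point argument after the whole trajectory is known, and it is used only in the proof.

### 1.1 Contributions

- We bound the error of every FWA scheme by three explicit terms: drift, residual noise and a cost for the window (Theorem 3). The key step is a new bound on how far SGD travels (Theorem 2).
- We prove that all three terms are necessary at every step size and horizon (Theorem 5).
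- We deduce the speedup from $k$ checkpoints and the optimal window (Corollaries 4, 6 and 7).
- We conclude that, for light-tailed noise, no learning-rate schedule, momentum or adaptive method improves on tuned LAWA by more than a constant factor in the worst case (Proposition 8).

## 2. Related Work

**Averaging algorithms.** Stochastic Weight Averaging (Izmailov et al., 2018) and LAWA brought iterate averaging to deep learning. Sharp analyses mostly concern least squares (Jain et al., 2018) or convex losses (Zhu et al., 2026). Meterez et al. (2026) study averaging as a replacement for learning-rate decay. We take from Wang et al. (2024) the framework and the observation that the average moves by averaged gradients. We use none of their theorems.

**Non-convex SGD.** Drori and Shamir (2020) show that, without a Lipschitz Hessian, averaging does not improve the complexity $\epsilon^{-4}$. The closest upper bound to ours is that of Fang et al. (2019). They wait until SGD stays in a small ball for $\tilde\Theta(\epsilon^{-2})$ steps and average all those iterates. With sub-Gaussian noise this gives $\tilde O(\epsilon^{-7/2})$, and under further assumptions also second-order stationarity.

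The exponent $7/2$ is also known for methods that modify the optimizer (Cutkosky and Mehta, 2020; Cutkosky et al., 2023; Ahn and Cutkosky, 2024). That exponent is therefore not our contribution. What is new is the two-sided law for prescribed weights, including the speedup from a bounded number of checkpoints.

Theorem 2 sharpens, on average over time, the "improve or localize" principle of Jin et al. (2021). Comparing an average of gradients with the gradient at the average is standard; see Marumo and Takeda (2024).

**Lower bounds.** In the examples of Drori and Shamir (2020), noise raises the loss while a linear coordinate lowers it. We use this idea too. One of our constructions is a discrete version of a thermal ratchet (Büttiker, 1987). Another uses rare large jumps, as do Fatkhullin et al. (2025).

Proposition 8 uses the chain of Carmon et al. (2020), with noise at its frontier as in Arjevani et al. (2023). The bound $\Omega(\epsilon^{-7/2})$ under bounded variance appears in Arjevani et al. (2020). We include a proof with Gaussian noise because we need bounded higher moments. Bounded noise for merely smooth losses is the subject of the 2026 preprint *A tight lower bound for smooth nonconvex stochastic optimization with bounded gradient noise*.

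## 3. Problem Setup

Let $F$ be a twice differentiable function on a Euclidean space of any dimension. It may be the population risk, when each sample is used once, or the empirical risk, when samples are drawn with replacement. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise. All parameters below are positive.

**Assumption 1 ($\beta$-smooth).** $\|\nabla^2F(w)\|\le\beta$ for all $w$, and $F(w_0)-\inf F\le\Delta$.

**Assumption 2 (Lipschitz Hessian).** $\|\nabla^2F(u)-\nabla^2F(v)\|\le M\|u-v\|$ for all $u,v$.

**Assumption 3 (Bounded moment).** A query at $w$ returns $\nabla F(w)+\xi$. Conditionally on the past, $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^q\le\sigma^q$, where $q\in[2,5/2]$.

Noise with more moments, such as bounded or Gaussian noise, satisfies Assumption 3 with $q=5/2$. Its law may depend arbitrarily on $w$.

### 3.1 SGD, LAWA, and FWA

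**SGD.** With $g_t=\nabla F(w_t)$ and a constant step size $0<\alpha\le1/\beta$,
$$w_{t+1}=w_t-\alpha(g_t+\xi_t).$$

**FWA.** Let $T$ be a positive multiple of $4$, and let $\rho$ be a probability vector on the lags $\{0,\dots,T/2\}$. Put
$$\bar w_t=\sum_j\rho_jw_{t-j}.$$
The output is $\bar w_\tau$, where $\tau$ is uniform on $\{3T/4+1,\dots,T\}$ and is drawn before the run. A random output time is standard, since a fixed one admits no guarantee (Drori and Shamir, 2020, Theorem 1).

**LAWA.** Here $\rho$ is uniform on $\{0,d,\dots,(k-1)d\}$. The case $d=1$ is tail averaging, and $k=1$ is SGD.

### 3.2 The Averaging Properties

Two numbers describe a weighting. The first is the standard deviation $s$ of a random lag $J\sim\rho$. The second is the *noise gain* $N_a(\rho)$, defined for $0<a\le1$ by
$$N_a(\rho)^2=\frac a{2-a}\sum_{i,j}\rho_i\rho_j(1-a)^{|i-j|}.$$
Let $e_a(j)=a(1-a)^j$ for $j\ge0$, and $e_a(j)=0$ for $j<0$. We write $*$ for convolution.

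**Lemma 1.**

1. If points $x_i$ with probabilities $\pi_i$ have mean $y$ and variance $V=\sum_i\pi_i\|x_i-y\|^2$, then
$$\Big\|\sum_i\pi_i\nabla F(x_i)-\nabla F(y)\Big\|\le\min\{\beta\sqrt V,\ MV/2\}.$$
2. We have $N_a(\rho)=\|\rho*e_a\|_2$, which is non-decreasing in $a$. If $\rho$ has at most $k$ non-zero entries, then $N_a^2\ge a/(2k)$.
3. For LAWA, $s\asymp(k-1)d$ and $N_a^2\asymp a/k+\min\{a,1/(kd)\}$.

The proof is in Appendix A.

### 3.3 Worst-Case Error

A *unit instance* satisfies Assumptions 1–3 with $\Delta=\beta=M=\sigma=1$. Define
$$\mathcal E(\alpha,\rho,T)=\sup_{\text{unit instances}}\mathbb E\|\nabla F(\bar w_\tau)\|.$$
For $\kappa\ge1$, call $\rho$ *$\kappa$-regular* if $\mathbb E(J-\mathbb EJ)^4\le\kappa s^4$. Every LAWA weighting is $2$-regular.

## 4. Convergence Analysis

All bounds are expressed through the *drift* $\nu$, defined by
$$\nu^2=\frac{\Delta}{\alpha T}+\frac{\sigma^2\log T}{T}+M^{2/3}(\alpha\sigma^2)^{4/3}+\beta^{3-q}M^{q-2}\alpha^{q-1}\sigma^q. \tag{1}$$
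For the analysis only, we continue the run to time $3T$.

**Theorem 2.** Under Assumptions 1–3, for every $1\le j\le T$,
$$\frac1T\sum_{t=0}^{2T}\mathbb E\|w_{t+j}-w_t\|^2\lesssim\alpha^2\,(j\sigma^2+j^2\nu^2).$$

**Remark.** On average, SGD moves no faster than a random walk with drift $\nu$, whatever saddles it passes. The descent lemma gives such a bound with $\Delta/(\alpha T)+\alpha\beta\sigma^2$ in place of $\nu^2$. For $q>2$, Theorem 2 removes the term that is linear in $\alpha$.

**Theorem 3.** Under Assumptions 1–3, every weighting $\rho$ satisfies
$$\mathbb E\|\nabla F(\bar w_\tau)\|\lesssim\nu+\sigma N_{\alpha\beta}(\rho)+M(\alpha s\nu)^2.$$

The second term is the noise that the same average would leave on the quadratic $\beta w^2/2$. The third is the cost of averaging along a curved path of length about $\alpha s\nu$.

**Corollary 4.** Let $q=5/2$, and let $\epsilon$ be sufficiently small in terms of $\Delta,\beta,M,\sigma$. For any integer $1\le k\le\beta/\sqrt{M\epsilon}$, run LAWA with
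$$\alpha=\frac{k\epsilon^2}{\beta\sigma^2},\qquad d=\Big\lceil\frac1{\alpha\beta}\Big\rceil,\qquad T\ge\frac{\Delta\beta\sigma^2}{k\,\epsilon^4}.$$
Then $\mathbb E\|\nabla F(\bar w_\tau)\|\lesssim\epsilon$.

**Remark.** The recipe is to multiply the learning rate by $k$ and to save one checkpoint per relaxation time $1/(\alpha\beta)$. This agrees with the observation of Sanyal et al. (2023) that LAWA works best with high learning rates and spaced checkpoints. At the largest admissible $k$, the number of steps is of order $\Delta\sqrt M\sigma^2\epsilon^{-7/2}$. In single-pass training the bound concerns the population risk, so the number of samples also falls by the factor $k$.

The proofs for this section are in Appendix B.

## 5. Matching Lower Bounds

For unit instances the second term of (1) is dominated by the sum of the first and third. Hence
$$\nu\asymp(\alpha T)^{-1/2}+\alpha^{2/3}+\alpha^{(q-1)/2}.$$

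**Theorem 5.** For every $\alpha\in(0,1]$, every $T$ and every $\rho$,
$$\mathcal E(\alpha,\rho,T)\gtrsim\min\{1,\ \nu+N_\alpha(\rho)\}.$$
If $\rho$ is $\kappa$-regular, then, with constants depending only on $\kappa$,
$$\min\{1,\mathcal E(\alpha,\rho,T)\}\ \asymp\ \min\big\{1,\ \nu+N_\alpha(\rho)+(\alpha s\nu)^2\big\}.$$

**Remark.** The proof gives an instance on which, with probability at least $1/2$, the gradient norm is $\gtrsim\min\{1,\nu\}$ on the whole convex hull of the trajectory. Choosing the averaging weights after training therefore cannot remove the first term.

We now optimize the step size. Put
$$\epsilon_q(T)=T^{-2/7}+T^{-(q-1)/(2q)},$$
which has order $T^{-2/7}$ when $q\ge7/3$.

**Corollary 6 (The window).** For LAWA with $k\ge2$ and $(k-1)d\le T/2$,
$$\inf_{\alpha}\mathcal E(\alpha,\rho,T)\asymp(kT)^{-1/4}+\min\{T^{-1/4},(kd)^{-1/2}\}+\Big(\frac{kd}T\Big)^{2/3}+\epsilon_q(T).$$

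**Corollary 7 (The number of checkpoints).** For every $k\ge1$,
$$\inf_\alpha\ \inf_{|\operatorname{supp}\rho|\le k}\mathcal E(\alpha,\rho,T)\asymp(kT)^{-1/4}+\epsilon_q(T).$$
This order is attained with equal weights and equal intervals.

**Remark.** Let $q\ge7/3$. LAWA has error $o(T^{-1/4})$ exactly when $k\to\infty$ and $T^{1/2}\ll kd\ll T^{5/8}$. It has error $O(T^{-2/7})$ exactly when $k\gtrsim T^{1/7}$ and $kd\asymp T^{4/7}$. Spacing is essential, since even $\sqrt T$ consecutive iterates gain only a constant factor. When $q=2$, no weighting improves the order $T^{-1/4}$.

**Proposition 8.** For every randomized algorithm that makes $T$ gradient queries and returns $\hat w$, there is a unit instance with $q=5/2$ and Gaussian noise on which $\mathbb E\|\nabla F(\hat w)\|\gtrsim T^{-2/7}$.

For $q\ge7/3$, the linear speedup therefore stops only when LAWA has become minimax optimal. The proofs for this section are in Appendix C.

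## 6. Conclusions

On non-convex losses with Lipschitz Hessian, a regular weighting affects the worst-case error only through its noise gain and the spread of its lags. The first rewards spaced checkpoints and the second penalizes long windows. Their balance gives a speedup linear in $k$ and an optimal window that is a vanishing fraction of the run.

**Limitation.** We treat constant step sizes and the expected gradient norm. We do not bound the loss value or the generalization gap of multi-pass training, and we report no experiments. The lower bounds are stated for normalized parameters. They allow general unbiased oracles, which need not be gradients of smooth sample losses.

## Appendix A. Proof of Some Basic Properties

We prove the three parts of Lemma 1.

(1) The first bound follows from $\beta$-smoothness and Cauchy–Schwarz. For the second, expand $\nabla F(x_i)$ at $y$. The linear terms average to zero, and each remainder has norm at most $M\|x_i-y\|^2/2$.

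(2) The autocorrelation of $e_a$ at lag $h$ is $a(1-a)^{|h|}/(2-a)$, which gives the identity. Monotonicity follows from Parseval's identity, because
$$|\hat e_a(\theta)|^2=\frac{a^2}{a^2+4(1-a)\sin^2(\theta/2)}$$
is non-decreasing in $a$. The diagonal terms give $N_a^2\ge\frac a2\sum_i\rho_i^2\ge a/(2k)$.

(3) We have $s^2=d^2(k^2-1)/12$. With $x=(1-a)^d$,
$$N_a^2\asymp\frac ak\sum_{|h|<k}\Big(1-\frac{|h|}k\Big)x^{|h|}\asymp\frac ak\min\Big\{k,\frac1{1-x}\Big\}.$$
The claim follows from $1-x\asymp\min\{1,ad\}$. ∎

## Appendix B. Proof of the Convergence Bounds

### B.1 Proof of Theorem 2

Fix $j$, let $\delta=1/10$, and set
$$m_*=(\alpha^2M\sigma)^{-2/3},\qquad m=\max\{1,\min\{j,m_*\}\},$$
$$\bar\ell_t=\min\{m,1+\delta t\},\qquad \ell_*=\max\{1,\delta/(\alpha\beta)\}.$$
Steps 1–4 hold for each fixed realization of the run. Unspecified sums over $t$ range over $0\le t<3T$.

**Step 1: choosing a window.** A *profile* is a vector $(\ell_0,\dots,\ell_{3T})$ with entries in $[1,m]$, such that $\ell_0=1$ and $|\ell_{t+1}-\ell_t|\le\delta$. It defines a moving average $A$ by
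$$(Ax)_0=x_0,\qquad \ell_t(Ax)_t=(\ell_t-1)(Ax)_{t-1}+x_t.$$
Thus $(Ax)_t=\sum_{i\le t}\pi_t(i)x_i$ for a probability vector $\pi_t$ satisfying
$$\pi_t(t)=\frac1{\ell_t},\qquad \pi_t(i-1)=\frac{\ell_i-1}{\ell_{i-1}}\,\pi_t(i)\le\pi_t(i). \tag{2}$$
For a non-negative sequence $x$ we have $\ell_t(Ax)_t-\ell_{t-1}(Ax)_{t-1}\le x_t-(1-\delta)(Ax)_{t-1}$. Summing gives
$$(1-\delta)\sum_t(Ax)_t\le\sum_tx_t. \tag{3}$$

Let $y=Aw$ and $V_t=\sum_i\pi_t(i)\|w_i-y_t\|^2$. Define the continuous function
$$h(V)=\min\Big\{m,\ \max\Big\{\ell_*,\frac{\delta}{\alpha M\sqrt V}\Big\}\Big\},\qquad h(0)=m,$$
and consider the equations
$$\ell_t=\min\Big\{\bar\ell_t,\ \min_{0\le i\le3T}\big[h(V_i)+\delta|t-i|\big]\Big\}. \tag{4}$$
The right side is a continuous map from the compact convex set of profiles to itself. By Brouwer's theorem, some profile satisfies (4). Fix one.

Since $\ell_t\le h(V_t)$, at each time at least one of the following holds:

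- $\ell_t=1$, and hence $V_t=0$;
- $\alpha\beta\ell_t\le\delta$;
- $\alpha M\ell_t\sqrt{V_t}\le\delta$.

Put $W_t=V_t/(\alpha^2\ell_t)$. In all three cases, Lemma 1(1) gives
$$\|(Ag)_t-\nabla F(y_t)\|^2\le\delta^2W_t/\ell_t. \tag{5}$$

**Step 2: descent of the average.** Let $v_t=(y_t-y_{t+1})/\alpha$, with $v_{-1}=0$, and let $S=\sum_t\|v_t\|^2$. The definition of $A$ gives
$$y_t-w_{t+1}=\alpha\ell_{t+1}v_t,\qquad y_t-w_t=\alpha(\ell_t-1)v_{t-1}. \tag{6}$$
Subtracting, we get $\ell_{t+1}v_t=(\ell_t-1)v_{t-1}+g_t+\xi_t$. Therefore
$$v=Ag+A\xi-Az,\qquad\text{where } z_t=(\ell_{t+1}-\ell_t)v_t. \tag{7}$$

With $\gamma=1/\ell_{t+1}$, the variance satisfies $V_{t+1}=(1-\gamma)V_t+\gamma(1-\gamma)\|w_{t+1}-y_t\|^2$. Also
$$(1-\gamma)\frac{\ell_t}{\ell_{t+1}}\le(1-\gamma)(1+\delta\gamma)\le1-\frac1{2\ell_t}.$$
Using (6), we obtain
$$W_{t+1}\le\Big(1-\frac1{2\ell_t}\Big)W_t+\|v_t\|^2,\qquad W_0=0. \tag{8}$$
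In particular, $\sum_tW_t/\ell_t\le2S$.

Let $r_t=v_t-\nabla F(y_t)$. Smoothness and $\alpha\beta\le1$ give
$$F(y_{t+1})-F(y_t)\le-\alpha\langle v_t-r_t,v_t\rangle+\frac\alpha2\|v_t\|^2\le-\frac\alpha4\|v_t\|^2+\alpha\|r_t\|^2.$$
Sum over $t$ and split $r_t$ into three parts using (7). Bound the first by (5), and bound $Az$ by Jensen's inequality and (3). This yields
$$S\le\frac{4\Delta}\alpha+12\Big(2\delta^2S+\frac{\delta^2}{1-\delta}S+\sum_t\|(A\xi)_t\|^2\Big).$$
The coefficient of $S$ on the right is below $1/2$, so
$$S\le\frac{8\Delta}\alpha+24\sum_t\|(A\xi)_t\|^2. \tag{9}$$

**Step 3: short windows require fast motion.** We claim that, for an absolute constant $C_1$,
$$\sum_{t:\ \ell_t<\bar\ell_t}\ell_t^{-4}\le C_1\alpha^4M^2S. \tag{10}$$
Call $i$ a *contact time* if $\ell_i=h(V_i)<m$. At such a time,
$$\ell_i\ge\ell_*,\qquad W_i\ge\frac{\delta^2}{\alpha^4M^2\ell_i^3}.$$
If $\ell_t<\bar\ell_t$, then (4) supplies an $i$ with
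$$\ell_t=h(V_i)+\delta|t-i|\ge\ell_i+\delta|t-i|\ge\ell_t.$$
Equality holds throughout. Hence $i$ is a contact time, and $\ell_t\ge\ell_*$.

Let $i_1$ be the first contact time, and let $i_{p+1}$ be the first contact time at or after $i_p+\ell_{i_p}$. On $[i_p,i_p+\ell_{i_p})$ we have $\ell_t\le1.1\,\ell_{i_p}$. Since $e^{-1/2.2}<2/3$, inequality (8) gives
$$W_{i_{p+1}}\le\tfrac23W_{i_p}+\sum_{i_p\le t<i_{p+1}}\|v_t\|^2,\qquad W_{i_1}\le\sum_{t<i_1}\|v_t\|^2.$$
Therefore $\sum_pW_{i_p}\le3S$.

Every contact time lies in some interval $[i_p,i_p+\ell_{i_p})$. So every $t$ in (10) satisfies $\ell_t\ge0.8\,\ell_{i_p}+\delta|t-i_p|$ for some $p$. The left side of (10) is then at most
$$\sum_p\sum_{t\in\mathbb Z}\big(0.8\,\ell_{i_p}+\delta|t-i_p|\big)^{-4}\lesssim\sum_p\ell_{i_p}^{-3}\lesssim\alpha^4M^2\sum_pW_{i_p}.$$
This proves the claim.

**Step 4: eliminating the profile.** The profile depends on future noise, so $A\xi$ cannot be treated as a martingale sum. Set $\xi_t=0$ for $t<0$. With $L$ ranging over $1,2,4,\dots$, define
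$$\Sigma_{t,n}=\xi_t+\dots+\xi_{t-n+1},\qquad Y_{t,L}=\frac1L\max_{n\le L}\|\Sigma_{t,n}\|.$$
By (2) and summation by parts, $(A\xi)_t=\sum_{n\ge1}c_n\Sigma_{t,n}$, where $c_n\ge0$, $\sum_nc_n=1/\ell_t$ and $\sum_nnc_n=1$. Taking the smallest $L\ge\max\{n,\ell_t\}$ shows that $\|\Sigma_{t,n}\|\le2(n+\ell_t)\max_{L\ge\ell_t}Y_{t,L}$. Hence
$$\|(A\xi)_t\|\le4\max_{L\ge\ell_t}Y_{t,L}.$$

Put $\theta(L)=(768\,C_1\alpha^4M^2L^4)^{-1}$. This function is decreasing, and $\ell_t<\bar\ell_t$ implies $\ell_t\ge\ell_*$. Therefore
$$\max_{L\ge\ell_t}Y_{t,L}^2\le\theta(\ell_t)\mathbf 1\{\ell_t<\bar\ell_t\}+X_t,$$
where
$$X_t=\sum_{L\ge\bar\ell_t}Y_{t,L}^2+\sum_{\ell_*\le L<m}\big(Y_{t,L}^2-\theta(L)\big)_+ .$$
By (10), the terms $\theta(\ell_t)$ contribute at most $S/2$ to (9). Thus $S\lesssim\Delta/\alpha+\sum_tX_t$.

By (6),
$$\|w_{t+j}-w_t\|\le\alpha\sum_{i=t}^{t+j-1}\|v_i\|+\alpha m\big(\|v_{t-1}\|+\|v_{t+j-1}\|\big).$$
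Since $m\le j$, Cauchy–Schwarz gives
$$\sum_{t=0}^{2T}\|w_{t+j}-w_t\|^2\le9\alpha^2j^2S\lesssim\alpha^2j^2\Big(\frac\Delta\alpha+\sum_tX_t\Big). \tag{11}$$
The two outer expressions do not involve the profile. No measurable choice of fixed point is therefore needed.

**Step 5: taking expectations.** Each $\Sigma_{t,n}$ with $n\le L$ is a difference of two partial sums started at time $t-L+1$. Doob's inequality therefore gives $\mathbb EY_{t,L}^2\le16\sigma^2/L$.

For the second sum in $X_t$, write $\theta=\theta(L)$ and $B=L\sqrt\theta$. Split $\xi_i=\xi_i'+\xi_i''$, where $\xi_i'$ is $\xi_i\mathbf 1\{\|\xi_i\|\le B\}$ minus its conditional mean. Both parts are martingale differences. Conditionally on the past,
$$\mathbb E\|\xi_i'\|^2\le\sigma^2,\qquad\mathbb E\|\xi_i'\|^4\le16B^{4-q}\sigma^q,\qquad\mathbb E\|\xi_i''\|^2\le B^{2-q}\sigma^q.$$
Let $Y'$ and $Y''$ be the corresponding versions of $Y_{t,L}$. For a fixed vector $x$ and a centered $\xi'$, expanding the fourth power gives
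$$\mathbb E\|x+\xi'\|^4\le\|x\|^4+8\|x\|^2\,\mathbb E\|\xi'\|^2+3\,\mathbb E\|\xi'\|^4.$$
Iterating this and applying Doob's inequality, we find
$$\mathbb EY'^4\lesssim\frac{\sigma^4}{L^2}+\frac{B^{4-q}\sigma^q}{L^3},\qquad\mathbb EY''^2\lesssim\frac{B^{2-q}\sigma^q}L.$$
Since $(Y_{t,L}^2-\theta)_+\le Y'^4/\theta+2Y''^2$, it follows that
$$\mathbb E\big(Y_{t,L}^2-\theta\big)_+\lesssim\frac{\sigma^2L^2}{m_*^3}+\sigma^q(\alpha^2M)^{q-2}L^{q-3}.$$

Now sum the geometric series in $L$. The range $\ell_*\le L<m$ is empty unless $m\le m_*$, and $\ell_*\ge\delta/(\alpha\beta)$. We get
$$\mathbb EX_t\lesssim\frac{\sigma^2}{1+\delta t}+\frac{\sigma^2}m+\beta^{3-q}M^{q-2}\alpha^{q-1}\sigma^q.$$
Finally, $\sigma^2/m\le\sigma^2/j+\sigma^2/m_*$, and $\sigma^2/m_*=M^{2/3}(\alpha\sigma^2)^{4/3}$. Substituting into (11) completes the proof. ∎

### B.2 Proof of Theorem 3

We use the inequality $M\alpha^2\sigma^4\le\nu^3$, which follows from (1).

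**Step 1: the cost of the window.** The variance of the averaged checkpoints is $\frac12\sum_{i,j}\rho_i\rho_j\|w_{t-i}-w_{t-j}\|^2$. Lemma 1(1) and Theorem 2 give
$$\mathbb E\|\nabla F(\bar w_\tau)-(\rho*g)_\tau\|\lesssim M\alpha^2(s\sigma^2+s^2\nu^2)\lesssim\nu+M(\alpha s\nu)^2,$$
where we used $s\sigma^2\le s^2\nu^2+\sigma^4/\nu^2$. It remains to prove
$$\mathbb E\|(\rho*g)_\tau\|\lesssim\nu+\sigma N_{\alpha\beta}(\rho). \tag{12}$$
If $8\nu^2>\sigma^2$, this follows from $g_t=(w_t-w_{t+1})/\alpha-\xi_t$ and Theorem 2 with $j=1$. Otherwise, let $m$ now be the largest power of two not exceeding $\sigma^2/(8\nu^2)$. Then
$$m\le T/8,\qquad\sigma/\sqrt m\asymp\nu,\qquad M\alpha^2m\sigma^2\le\nu.$$
For $j\le4m$, the bound of Theorem 2 is $O(\alpha^2j\sigma^2)$.

**Step 2: choosing blocks.** For $0\le b\le T$, define
$$D_b=\Big(\frac1m\sum_{0\le t<4m}\|w_{b+t}-w_b\|^4\Big)^{1/4},\qquad R_b=\frac{\|w_{b+3m}-w_b\|}{\alpha m}+MD_b^2.$$
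The binary expansion of $t$ writes $w_{b+t}-w_b$ as a sum of increments $w_{b+(i+1)L}-w_{b+iL}$, at most one for each $L=1,2,4,\dots,2m$. Each increment of length $L$ is used by at most $L$ values of $t$. The triangle inequality in $\ell^4$ and the bound $\|\cdot\|_4\le\|\cdot\|_2$ give
$$D_b\le\sum_L\Big(\frac Lm\Big)^{1/4}\Big(\sum_{0\le i<4m/L}\|w_{b+(i+1)L}-w_{b+iL}\|^2\Big)^{1/2}.$$
By Theorem 2, the inner sum has mean $O(\alpha^2m\sigma^2)$ over $b$ and the noise. The coefficients $(L/m)^{1/4}$ have bounded sum, so $D_b^2$ also has mean $O(\alpha^2m\sigma^2)$. The first term of $R_b$ has mean $O(\sigma/\sqrt m)$. Thus $\sum_{b=0}^T\mathbb ER_b\lesssim T\nu$.

Choose a deterministic residue class $\mathcal B\subset\{0,\dots,T\}$ modulo $m$ such that
$$m\sum_{b\in\mathcal B}\mathbb ER_b\lesssim T\nu.$$
For $b\in\mathcal B$, let $K_b=[b,b+3m)$ and $I_b=[b+m,b+2m)$. The intervals $I_b$ are disjoint and cover $(T/4,T]$. Each time lies in at most three of the intervals $K_b$.

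**Step 3: freezing the Hessian.** Fix $b\in\mathcal B$, and put
$$H=H_b=\nabla^2F(w_b),\qquad G_t=g_b+H(w_t-w_b),\qquad\varepsilon_t=g_t-G_t.$$
Then $\sum_{t\in K_b}\|\varepsilon_t\|^2\le mR_b^2$, and
$$G_{t+1}=(I-\alpha H)G_t-\alpha H(\xi_t+\varepsilon_t).$$
We solve this recursion forward in directions of positive curvature and backward in directions of negative curvature. For $|\lambda|\le\beta$, define a kernel on $\mathbb Z$ by
$$\phi_\lambda(j)=\begin{cases}e_{\alpha\lambda}(j-1),&\lambda>0,\\0,&\lambda=0,\\e_{\alpha|\lambda|/(1+\alpha|\lambda|)}(-j),&\lambda<0.\end{cases}$$
It is non-negative, has sum at most $1$, and satisfies
$$\phi_\lambda(j+1)=(1-\alpha\lambda)\phi_\lambda(j)+\alpha\lambda\mathbf 1\{j=0\}.$$
By Lemma 1(2) and the invariance of autocorrelations under time reversal,
$$\|\rho*\phi_\lambda\|_2\le N_{\alpha\beta}(\rho). \tag{13}$$

Define the matrix $\phi_H(j)$ by the spectral theorem, and put $(P_bx)_t=\sum_{i\in K_b}\phi_H(t-i)x_i$. The sequence $Z=G+P_b\xi+P_b\varepsilon$ satisfies $Z_{t+1}=(I-\alpha H)Z_t$ on $K_b$. Since $I-\alpha H\succeq0$, each eigencoordinate of $Z$ does not change sign and has monotone absolute value. For $t\in I_b$ it follows that
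$$\|Z_t\|\le\frac1m\Big\|\sum_{i\in K_b}Z_i\Big\|=\frac1m\Big\|\frac{w_b-w_{b+3m}}\alpha-\sum_{i\in K_b}(I-C_i)(\xi_i+\varepsilon_i)\Big\|,$$
where $C_i=\sum_{t'\in K_b}\phi_H(t'-i)$. The matrices $C_i$ are known at time $b$ and satisfy $0\preceq C_i\preceq I$. Hence $\mathbb E\|Z_t\|\lesssim\mathbb ER_b+\sigma/\sqrt m$.

Young's inequality in each eigendirection gives $\sum_t\|(P_b\varepsilon)_t\|^2\le mR_b^2$. Define $\zeta_t=(P_b\xi)_t$ for $t\in I_b$, and $\zeta_t=0$ outside these intervals. On $I_b$ we have $g+\zeta=Z+\varepsilon-P_b\varepsilon$. Summing over blocks gives
$$\sum_{T/4<t\le T}\mathbb E\|g_t+\zeta_t\|\lesssim m\sum_{b\in\mathcal B}(\mathbb ER_b+\nu)\lesssim T\nu. \tag{14}$$

**Step 4: the residual noise.** Write $(\rho*\zeta)_t=\sum_i\sum_{b:\,i\in K_b}\Gamma_{t,i,b}\,\xi_i$, where
$$\Gamma_{t,i,b}=\sum_j\rho_j\mathbf 1\{t-j\in I_b\}\,\phi_{H_b}(t-j-i).$$
This matrix is known at time $b\le i$, so terms with different $i$ are orthogonal in $L^2$. In each eigendirection of $H_b$ all summands of $\Gamma_{t,i,b}$ are non-negative. Dropping the indicator and using (13) therefore gives
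$$\sum_t\|\Gamma_{t,i,b}\,\xi_i\|^2\le N_{\alpha\beta}(\rho)^2\|\xi_i\|^2.$$
There are at most $2T$ indices $i$, each in at most three blocks. Hence
$$\sum_t\mathbb E\|(\rho*\zeta)_t\|^2\le18\,T\sigma^2N_{\alpha\beta}(\rho)^2.$$
Together with (14), this proves (12). ∎

### B.3 Proof of Corollary 4

We have $\Delta/(\alpha T)\le\epsilon^2$ and $\alpha\sigma^2\le\epsilon^{3/2}/\sqrt M$. So the first and third terms of (1) are at most $\epsilon^2$. The other two are $o(\epsilon^2)$ as $\epsilon\to0$, uniformly in $k$. For small $\epsilon$, we also have $\alpha\beta\le1$ and $kd\le2\sigma^2/\epsilon^2\le T/2$.

Lemma 1(3) gives $\sigma^2N_{\alpha\beta}^2\lesssim\sigma^2\alpha\beta/k=\epsilon^2$ and $\alpha s\lesssim k/\beta$. The last term of Theorem 3 is thus $O(Mk^2\epsilon^2/\beta^2)=O(\epsilon)$. ∎

## Appendix C. Proof of the Lower Bounds

### C.1 Proof of Theorem 5

The upper bound is Theorem 3. For the lower bound, we build instances whose four parameters are at most an absolute constant $K\ge10$, and run them with step size $\eta=\alpha/K$. Dividing the function and the oracle by $K$ gives a unit instance with the same trajectory at step size $\alpha$.

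Identify $\mathbb R^2$ with $\mathbb C$, with the real inner product. Fix a smooth, compactly supported $\chi:\mathbb C\to[0,1]$ that equals $1$ on $\{|x|\le2\}$.

**Step 1: three ways to supply height.** An *engine of strength* $\epsilon_0\le1$ consists of a function $Q$, an unbiased oracle for $\nabla Q$, a starting point $a_0$ and an affine function $\Lambda\le Q+1$, such that:

- the derivatives of $Q$ of orders one to three, the value $Q(a_0)$ and the $q$-th noise moment are bounded by absolute constants;
- with probability at least $1/2$, SGD on $Q$ satisfies $\Lambda(a_t)\ge1+2\eta\epsilon_0^2t$ for all $t\le T$.

*(i) Initial height.* Take $Q=\Lambda=3$ and no noise. This has strength $\min\{1,(\eta T)^{-1/2}\}$.

*(ii) Rare jumps.* Let $p=\eta^q$, and take
$$Q(z)=z-\frac{1+p/\eta}{2\pi}\sin2\pi z,\qquad\Lambda(z)=z,\qquad z_0=2.$$
The noise is $\xi_t=(p-B_t)/\eta$, with independent $B_t\sim\mathrm{Bernoulli}(p)$. Its $q$-th moment is at most $1$. At integers $Q'=-p/\eta$, so $z_{t+1}=z_t+B_t$.

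The process $\exp(pt/2-z_t+2)$ is a non-negative supermartingale starting at $1$. With probability at least $1-1/e$ it never exceeds $e$, and then $z_t\ge1+pt/2$ for all $t$. The strength is $\eta^{(q-1)/2}/2$.

*(iii) A ratchet with bounded noise.* Let $r=\eta^{1/3}$. For $(x,z)\in\mathbb C\times\mathbb R$, write $X=x/r$ and $Z=z/r$, and take
$$Q=1+r^3\Big[\tfrac12(2+\sin Z)\chi(X)|X|^2+\tfrac Z8-\sin Z+\tfrac18\sin2Z\Big],\qquad\Lambda=1+\frac{r^2z}8.$$
Start at $(r,0)$, which lies on the surface $|X|^2=2-\cos Z$. On this surface, direct differentiation gives
$$\partial_zQ=-r^2/8,\qquad\nabla_xQ=\lambda x,\qquad\lambda=r(2+\sin Z)\in[r,3r].$$
Off the surface use no noise. On it, add the noise $\pm\mathrm i\gamma x$ to the $x$-component, with a fair sign, where
$$\eta^2\gamma^2=\frac{2-\cos(Z+\eta r/8)}{2-\cos Z}-(1-\eta\lambda)^2.$$
The ratio is within $\eta r/8$ of $1$, and $(1-\eta\lambda)^2\in[1-6\eta r,\,1-\eta r]$. Thus $0<\eta^2\gamma^2\le7\eta r$, and the squared norm of the noise is at most $21r^3/\eta=21$.

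One step increases $Z$ by $\eta r/8$ and multiplies $|X|^2$ by $(1-\eta\lambda)^2+\eta^2\gamma^2$. The iterates therefore stay on the surface, and $\Lambda(a_t)=1+\eta r^4t/64$. This is an engine of strength $\eta^{2/3}/12$.

The strongest of the three engines has $\epsilon_0\asymp\min\{1,\nu\}$.

**Step 2: spending the height on a helix.** Given an engine and $0<\epsilon\le\epsilon_0$, put
$$\omega=\eta\epsilon,\qquad b=\frac{\omega+\sin\omega}\eta\in[\epsilon,2\epsilon],\qquad\mu=\frac{1-e^{\mathrm i\omega}}\eta,$$
so that $|\mu|\le\epsilon$. Fix a smooth function $\Phi$ that is the identity on $[0,\infty)$ and constant on $(-\infty,-1]$. For $y\in\mathbb R$ and $u\in\mathbb C$, define
$$F(a,y,u)=\Phi\big(Q(a)-by\big)+\Psi(ue^{-\mathrm iy}),\qquad\Psi(\zeta)=\chi(\zeta)\Big(\tfrac12|\zeta-1|^2+\langle\mu,\zeta-1\rangle\Big).$$
Start at $(a_0,0,1)$, and use the engine's noise in the $a$-coordinates only. All four parameters of this instance are bounded by an absolute constant.

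Wherever $Q(a)\ge by$ and $\zeta=ue^{-\mathrm iy}$ has modulus at most $1$,
$$\nabla_aF=\nabla Q,\qquad\nabla_uF=e^{\mathrm iy}(\zeta-1+\mu),\qquad\partial_yF=-b+\langle\zeta-1+\mu,-\mathrm i\zeta\rangle. \tag{15}$$
At $\zeta=1$, one step therefore maps $(y,u)$ to $(y+\omega,e^{\mathrm i\omega}u)$. On the engine's good event, induction shows that $a_t$ follows the engine and that
$$(y_t,u_t)=(\omega t,e^{\mathrm i\omega t}),\qquad\Lambda(a_t)-by_t\ge1\qquad(t\le T).$$

The last inequality is affine, so (15) holds on the convex hull of the trajectory. There it gives both $2\|\nabla F\|\ge b\ge\epsilon$ and $\|\nabla F\|\ge|1-\zeta|-\epsilon$. Hence
$$5\|\nabla F\|\ge\epsilon+|1-\zeta|.$$
Taking $\epsilon=\epsilon_0$ proves $\mathcal E\gtrsim\min\{1,\nu\}$.

At the point $\bar w_t$ we have $\zeta=\mathbb Ee^{-\mathrm i\omega(J-\mathbb EJ)}$. If $\rho$ is $\kappa$-regular and $\kappa\omega^2s^2\le6$, then
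$$|1-\zeta|\ge\frac{\omega^2s^2}2-\frac{\kappa\omega^4s^4}{24}\ge\frac{\omega^2s^2}4.$$
For $s>0$, take $\epsilon=\min\{\epsilon_0,\sqrt{6/\kappa}/(\eta s)\}$. When $\nu\le1$ this gives $\mathcal E\gtrsim\min\{1/\kappa,(\alpha s\nu)^2\}$. When $\nu>1$ we already have $\mathcal E\gtrsim1$.

**Step 3: the noise term.** We may assume $\alpha T\ge1$, since otherwise $\nu\ge1$. Take the unit instance $F(w)=w^2/2$ with $w_0=0$ and independent signs $\xi_t$. With $f=\rho*e_\alpha$,
$$\nabla F(\bar w_t)=-\sum_{0\le i<t}f(i)\,\xi_{t-1-i}.$$
For $i\ge T/2$ we have $f(i+1)=(1-\alpha)f(i)$. Hence, for $t>3T/4$,
$$\sum_{i\ge t}f(i)^2\le e^{-\alpha T/2}N_\alpha(\rho)^2.$$
Khintchine's inequality, $\mathbb E|\sum_ic_i\xi_i|\ge\|c\|_2/\sqrt2$, now gives $\mathcal E\gtrsim N_\alpha(\rho)$. The maximum of the three lower bounds is comparable to their sum. ∎

### C.2 Proof of Corollaries 6 and 7

Let $x=(\alpha T)^{-1/2}$, which decreases in $\alpha$. By Theorem 5 and Lemma 1(3), the error of LAWA is at least a constant times the maximum of $x$ and the five quantities below, capped at $1$. Each is non-decreasing in $\alpha$. The second row gives its value at the step size where it equals $x$.

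| Quantity | $\sqrt{\alpha/k}$ | $\min\{\sqrt\alpha,(kd)^{-1/2}\}$ | $\alpha s^2/T$ | $\alpha^{2/3}$ | $\alpha^{(q-1)/2}$ |
|---|---|---|---|---|---|
| Crossing value | $(kT)^{-1/4}$ | $\min\{T^{-1/4},(kd)^{-1/2}\}$ | $(s/T)^{2/3}$ | $T^{-2/7}$ | $T^{-(q-1)/(2q)}$ |

Let $x_*\le1$ be the largest crossing value. The error is then $\gtrsim x_*$ for every $\alpha$. At $\alpha=1/(Tx_*^2)\le1$, all five quantities are at most $x_*$, and $\nu\asymp x_*$. Theorem 3 gives error $O(x_*)$. Since $s\asymp kd$, Corollary 6 follows. For $k=1$ the third quantity vanishes, and the same argument gives order $T^{-1/4}$.

The lower bound of Corollary 7 follows in the same way from the first part of Theorem 5 and $N_\alpha^2\ge\alpha/(2k)$. It needs no regularity.

For the upper bound we may assume that $T$ is large. Use $k'=\min\{k,\lceil T^{1/7}\rceil\}$ checkpoints and $d=\lceil\sqrt{T/k'}\rceil$. Then $(k'd)^{-1/2}\le(k'T)^{-1/4}$ and $(k'd/T)^{2/3}\lesssim T^{-2/7}$. ∎

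### C.3 Proof of Proposition 8

For $a\in\mathbb R^n$, let $\operatorname{prog}(a)$ be the largest $i$ with $|a_i|>1/2$, or $0$ if there is none. Carmon et al. (2020, Lemmas 2 and 3; see also Arjevani et al., 2023, Lemma 2) construct $f:\mathbb R^n\to\mathbb R$ with the following properties.

- $f(0)-\inf f\le12n$ and $\|\nabla f\|_\infty\le23$. The operator norms of $\nabla^2f$ and $\nabla^3f$ are bounded by absolute constants.
- $\partial_if(a)=0$ for $i>\operatorname{prog}(a)+1$.
- If $\operatorname{prog}(a)<n$, then some $j$ has $|a_j|\le1$ and $|\partial_jf(a)|>1$.

**The function.** Let $0<\epsilon\le1$ and $n=\lfloor\epsilon^{-3/2}\rfloor$. Draw independent $u_1,\dots,u_n\sim\mathcal N(0,I_D/D)$. We will let $D\to\infty$, so that all $\|u_i\|$ lie in $[0.99,1.01]$ with probability tending to one.

For a large absolute constant $R$, put $\psi(v)=v/\sqrt{1+\|v\|^2/R^2}$. For $x=(x_1,\dots,x_n)\in(\mathbb R^D)^n$, define
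$$a_i(x)=\langle u_i,\psi(x_i)\rangle,\qquad G(x)=f(a(x))+\|x\|^2/10.$$
On the event above, the chain rule bounds $\nabla^2G$ and $\nabla^3G$ by absolute constants. This uses $\|\nabla f\|_\infty\le23$ and the fact that the $a_i$ depend on disjoint blocks. Also $G(0)-\inf G\le12n$, and
$$\nabla_{x_i}G=\partial_if(a)\,\psi'(x_i)u_i+x_i/5. \tag{16}$$

Suppose $\operatorname{prog}(a)<n$, and take $j$ as in the third property. If $\|x_j\|\ge125$, then block $j$ of (16) has norm at least $25-23.23>1$. Otherwise, for $R$ large, $\|\psi'(x_j)-I\|\le0.01$ and $|\langle u_j,x_j\rangle|\le1.01$. The inner product of that block with $u_j$ then exceeds $0.75$ in absolute value. In both cases $\|\nabla G\|\ge1/2$.

**The oracle.** At a query $x$, let $i=\operatorname{prog}(a(x))+1$. Return $\nabla G$ with one change: if $i\le n$, replace the explicit factor $u_i$ in block $i$ of (16) by a fresh noisy copy $u_i+Z/\epsilon$, where $Z\sim\mathcal N(0,I_D/D)$. The noise is centered Gaussian, with norm at most $23\|Z\|/\epsilon$.

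For a large absolute constant $K$, the function $F(w)=K^{-1}\epsilon^{3/2}G(w/\sqrt\epsilon)$, with the rescaled oracle and $w_0=0$, is a unit instance. Its gradient norm is at least $\epsilon/(2K)$ wherever the progress is below $n$.

**Progress is slow.** Count the output as query $T+1$, and put $m=\lfloor(8R\epsilon)^{-2}\rfloor$. Let $t_i$ be the first query with progress at least $i$, so $t_0=1$. Let $\mathcal A_i$ be the event that $t_i\le T+1$, that $t_i-t_{i-1}\le m$, and that $|a_i|>1/2$ at query $t_i$. We claim that $\mathbb P(\mathcal A_i)\to0$ as $D\to\infty$.

Condition on the algorithm's seed, on all $u_j$ with $j\ne i$ and their noisy copies, and on the first $m$ noisy copies of $u_i$. Then $u_i=\hat u+\zeta$, where $\hat u$ is known and $\zeta$ is an independent centered isotropic Gaussian with variance at most $1/D$ per coordinate. Moreover, in probability,
$$\|\hat u\|^2\to\frac{m\epsilon^2}{1+m\epsilon^2}\le(8R)^{-2}.$$

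Before query $t_i$, the answers depend on $u_i$ only through the numbers $a_i$ and the noisy copies. These copies are used only from query $t_{i-1}$ onward. Stop the run at query $t_i$, at query $T+1$, or when it would need copy $m+1$, whichever comes first. On $\mathcal A_i$, it stops at $t_i$.

The stopped run observes $\zeta$ only through at most $T+1$ adaptively chosen inner products $\langle\zeta,\psi(x_i)\rangle$. By Gram–Schmidt and rotation invariance, the projection of $\zeta$ onto the span of these vectors has expected squared norm at most $(T+1)/D$. Since $\|\psi\|\le R$, all queries of the stopped run satisfy $|a_i|\le1/8+o_{\mathbb P}(1)$. This proves the claim.

If no $\mathcal A_i$ occurs, the running maximum of the progress increases by one at a time, and each increase takes at least $m+1$ queries. Choose $\epsilon=cT^{-2/7}$, with a small absolute constant $c$, so that $n(m+1)>T$. The output then has progress below $n$ with probability tending to one.

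For large $D$, we can therefore fix $u_1,\dots,u_n$ with norms in $[0.99,1.01]$ for which this probability is at least $1/2$. On that instance, $\mathbb E\|\nabla F(\hat w)\|\ge\epsilon/(4K)$. ∎
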